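\documentclass[10pt,a4paper]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Sample Complexity and Error Bounds for Vandermonde with Arnoldi on Finite Unions of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vandermonde with Arnoldi (V+A) computes polynomial least-squares approximations on irregular domains. The main theorem of Zhu and Nakatsukasa concerns a fixed finite union of convex bodies in $\R^d$ and a total or maximum degree polynomial space of dimension $N$. It states that, in exact arithmetic, $\cO(N^2)$ equispaced points give a uniform error within a factor $\cO(N)$ of the best possible, and that $\cO(N^2\log N)$ uniform random points do so with high probability. We give a short, self-contained proof. Shrinking a convex body towards the point where a polynomial is largest produces a small cube, inside the domain, on which the polynomial keeps half of its maximum modulus. Both sampling results follow by counting sample points in this cube. The proof uses no gradient inequality, Christoffel function estimate or matrix concentration inequality. The one univariate estimate behind it comes from the intermediate value theorem.
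\end{abstract}

\section{Introduction and Overview of the Paper}

Let $f$ be a continuous function on a domain $\Omega\subset\R^d$, and suppose that we fit a polynomial from an $N$-dimensional space to its values at $M$ sample points. The V+A method~\cite{BNT,Hokanson} solves this least-squares problem in a basis that is orthogonal on the sample points. A good basis does not make the fit accurate between the sample points. For that, $M$ must be large enough in terms of $N$.

Zhu and Nakatsukasa~\cite{ZN} studied this question for finite unions of convex bodies and for the total and maximum degree spaces. Their main theoretical result, Theorems 4.2--4.4 and 4.7 together with Remark 4.6 of~\cite{ZN}, says that $\cO(N^2)$ equispaced points, or with high probability $\cO(N^2\log N)$ random points, have three properties. They determine the maximum of every polynomial in the space up to a factor $2$. The least-squares error is at most $1+\cO(N)$ times the best uniform error. Finally, for polynomials of order $n$, the error is $\cO(n^{d-k})$ when $f$ is the restriction of a $\mathcal C^k$ function.

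In this paper we prove these statements from first principles. The usual argument bounds the gradient of a polynomial $p$ at every point and in every direction. We look only along the segments that start at a maximum point $\x^*$ of $|p|$. If $p$ has total degree at most $m$, then $|p|$ loses at most half of its value on the first $1/(4m^2)$ of any such segment in $\Omega$, whatever its length. Hence, if $K\subset\Omega$ is a convex body containing $\x^*$,
\[
|p|\ge\tfrac12|p(\x^*)|\qquad\text{on}\qquad \x^*+\frac{1}{4m^2}(K-\x^*).
\]
This small copy of $K$ lies in $\Omega$ and contains a cube with side of order $m^{-2}$. A grid with that spacing cannot miss the cube, and enough random points are unlikely to miss any such cube. The boundary and the passage to unions need no separate treatment.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states and proves the theorem, and then compares the proof with the earlier ones.

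\subsection{Related Work}

The proof in~\cite{ZN} follows the admissible mesh construction of Calvi and Levenberg~\cite{CL} and uses Wilhelmsen's Markov inequality for convex bodies~\cite{Wilhelmsen}. Piazzon and Vianello~\cite{PV} also use the Markov inequality to build meshes on general convex bodies. Random meshes were analyzed by Xu and Narayan~\cite{XN}. Dai and Prymak~\cite{DaiPrymak} proved, by a much longer argument, that every convex body has a mesh of only $\cO(N)$ points; their points are specially chosen and are not equispaced.

Our tools are classical, and our contribution is the way they are combined. Counting zeros to show that a polynomial leaves its maximum no faster than a Chebyshev polynomial goes back to M.~Riesz~\cite{Riesz}. The resulting $n^{-2}$ spacing for grids on an interval is due to Ehlich and Zeller~\cite{EZ}. Rays from the maximum point were used by Brudnyi and Ganzburg~\cite{BG} for the multivariate Remez inequality. Homotheties and inscribed affine images of cubes were used by Ditzian and Prymak~\cite[Lemma 3.5, Thm 4.6]{DP} for Nikolskii inequalities. The step from a mesh to a least-squares bound follows~\cite{CL,ZN}. For the Jackson estimate, which~\cite{ZN} quotes from~\cite{BBL}, we include the standard convolution proof.

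\section{Multivariate Vandermonde with Arnoldi}
\label{sec:setup}

Throughout, $d\ge1$ and $\Omega\subset\R^d$ is a finite union of convex bodies, that is, of compact convex sets with non-empty interior. We call these bodies the \emph{pieces} of $\Omega$. For $n\ge1$, let $\cP$ be one of the following spaces of real polynomials:
\begin{align*}
\text{Total Degree:}\quad &\cP^T_{d,n}=\operatorname{span}\{\x^{\alpha}:\|\alpha\|_1\le n\}, & m&:=n,\\
\text{Maximum Degree:}\quad &\cP^M_{d,n}=\operatorname{span}\{\x^{\alpha}:\|\alpha\|_\infty\le n\}, & m&:=dn.
\end{align*}
In both cases the members of $\cP$ have total degree at most $m$, and $N:=\dim\cP$ satisfies $n^d/d!\le N\le(2n)^d$.

Let $\X=\{\x_i\}_{1\le i\le M}\subset\Omega$ be sample points on which no nonzero member of $\cP$ vanishes identically. This property will follow from~\eqref{eq:norming} for all the samples that we consider. V+A constructs a basis $\phi_1,\dots,\phi_N$ of $\cP$ such that the matrix $\Q=[\phi_j(\x_i)]$ satisfies $\Q^*\Q=M\boldsymbol I$. It returns the polynomial $\cL(f)\in\cP$ that minimizes $\sum_i|f(\x_i)-p(\x_i)|^2$ over $p\in\cP$.

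As in~\cite[Sec.~4]{ZN}, we work in exact arithmetic. Thus $\cL$ is linear and fixes $\cP$, and the orthogonal projector $\frac1M\Q\Q^*$ maps the sample values of $f$ to those of $\cL(f)$. We take $f$ real-valued; vector-valued functions are treated componentwise.

\begin{remark}\textbf{(Norms and Notation)}
\begin{enumerate}
\item $\|g\|_\Omega$ and $\|g\|_{\X}$ are the maxima of $|g|$ on $\Omega$ and on $\X$. The matrix norm $\|\cdot\|_\infty$ is the one induced by the maximum norm of vectors.
\item $p^*$ is a best approximation to $f$ from $\cP$ in the norm $\|\cdot\|_\Omega$.
\item Cubes are closed and axis-parallel. We fix $a>0$ such that every piece contains a cube of side $a$, and we set
\[
\ell:=\frac{a}{4m^2},\qquad V:=\vol(\Omega)\Big(\frac{2}{\ell}\Big)^d=\cO(N^2).
\]
\item The width of a convex body is the least distance between two parallel supporting hyperplanes. We write $\omega$ for the smallest width of a piece.
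\item $\mathcal C^k(\Omega)$ consists of the restrictions to $\Omega$ of $\mathcal C^k$ functions on $\R^d$ (see Remark~\ref{rem:smooth}).
\item Constants in $\cO(\cdot)$ may depend on $d$ and $\Omega$, and in convergence rates on $f$ and $k$. They never depend on $n$.
\end{enumerate}
\end{remark}

\begin{definition}\textbf{(Equispaced Discretization)}
An equispaced discretization with spacings $h_1,\dots,h_d>0$ is the intersection of $\Omega$ with a translate of $h_1\Z\times\dots\times h_d\Z$.
\end{definition}

\section{Sample Complexity and Convergence of Multivariate V+A}
\label{sec:main}

We collect the results of~\cite{ZN} into one statement.

\begin{theorem}\textbf{(Main Theorem)}
\label{thm:main}
Let $\Omega\subset\R^d$ be a finite union of convex bodies, and let $\cP$ be $\cP^T_{d,n}$ or $\cP^M_{d,n}$. Choose the sample points in one of the following ways.
\begin{enumerate}
\item[(a)] $\X$ is an equispaced discretization with spacings at most $\ell$ and $M=\cO(N^2)$. Spacings equal to $\ell$ give such a set.
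\item[(b)] $\X\subset\Omega$ is any set of $M=\cO(N^2)$ points with
\begin{equation}
\tag{Mesh Condition}\label{mesh}
\min_{1\le i\le M}\|\x-\x_i\|_2\le\frac{\omega}{8m^2}\qquad\text{for all }\x\in\Omega.
\end{equation}
\item[(c)] $\X$ consists of $M\ge\tilde c\,M_0\log M_0$ independent uniform points of $\Omega$, where $\tilde c>1$ and $M_0\ge14V$. In particular, $\cO(N^2\log N)$ points suffice for fixed $\tilde c$.
\end{enumerate}
Then, for all $p\in\cP$ and all continuous $f:\Omega\to\R$,
\begin{gather}
\|p\|_\Omega\le2\|p\|_{\X},\label{eq:norming}\\
\|f-\cL(f)\|_\Omega\le\Big(1+\frac2M\|\Q\Q^*\|_\infty\Big)\|f-p^*\|_\Omega\le\big(1+\cO(N)\big)\|f-p^*\|_\Omega,\label{eq:error}
\end{gather}
and, for all $f\in\mathcal C^k(\Omega)$,
\begin{equation}
\|f-\cL(f)\|_\Omega=\cO(n^{d-k})=\cO(N^{1-k/d}).\label{eq:rate}
\end{equation}
In case (c), these conclusions hold simultaneously with probability at least $1-M_0^{-\tilde c}$.
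\end{theorem}

\begin{remark}\textbf{(Comparison of Hypotheses)}
The mesh condition of~\cite[Thm 4.2]{ZN} asks for distance at most $c\,\omega/(4m^2)$ in the maximum norm, where $c\le1/(2\sqrt d)$. It implies ours, so case (b) loses nothing in the constants. For a union, we measure the width on the pieces. The number $M_0$ in case (c) is called $M$ in~\cite[Thm 4.3]{ZN}, where it is the $\cO(N^2)$ size of a sufficiently dense grid and no constant is given. We fix that constant by requiring $M_0\ge14V$.
\end{remark}

\noindent\textbf{The proof has three steps.}
\begin{enumerate}
\item Every $p\in\cP$ satisfies $|p|\ge\frac12\|p\|_\Omega$ on a cube of side $\ell$ inside $\Omega$ (Section~\ref{sec:endpoint}).
\item In each of the three cases there is a $\mu>0$ with $1/\mu=\cO(N^2)$ such that
\begin{equation}
\tag{Peak Condition}\label{peak}
\#\big\{i:|p(\x_i)|\ge\tfrac12\|p\|_\Omega\big\}\ge\mu M\qquad\text{for all }p\in\cP
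\end{equation}
(Section~\ref{sec:sampling}).
\item This condition gives \eqref{eq:norming}--\eqref{eq:rate} (Section~\ref{sec:convergence}).
\end{enumerate}

\subsection{Endpoint Inequality}
\label{sec:endpoint}

In place of the Markov inequality we use a weaker statement, which concerns only an endpoint of a segment.

\begin{lemma}\textbf{(Endpoint Inequality)}
\label{lem:endpoint}
Let $p$ be a real polynomial of total degree at most $m$ with $|p|\le A$ on a segment $[\x,\y]$. Then
\[
\big|p(\x+t(\y-\x))-p(\x)\big|\le2m^2tA,\qquad 0\le t\le1.
\]
\end{lemma}

\begin{proof}
Put $q(t)=\pm p(\x+t(\y-\x))/A'$, with either sign and any $A'>A$. Then $\deg q\le m$ and $|q|<1$ on $[0,1]$, and it suffices to show that $q(0)-q(t)\le2m^2t$.

Let $T$ be the shifted Chebyshev polynomial of degree $m$, defined by $T(\sin^2\theta)=\cos2m\theta=1-2\sin^2m\theta$. Since $|\sin m\theta|\le m|\sin\theta|$, we have $1-T(t)\le2m^2t$ on $[0,1]$. At the points $t_j=\sin^2\frac{j\pi}{2m}$, $0\le j\le m$, we have $T(t_j)=(-1)^j$. Therefore $T-q$ has a zero $z_j$ in each of the $m$ intervals $(t_{j-1},t_j)$, and
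\[
T(t)-q(t)=\big(1-q(0)\big)\prod_{j=1}^m\Big(1-\frac{t}{z_j}\Big).
\]
If $0\le t\le t_1$, the factor with $j=1$ is at most $1$ and the factors with $j\ge2$ lie in $[0,1]$. So the product is at most $1$, which gives $q(0)-q(t)\le1-T(t)\le2m^2t$. If $t>t_1$, then $q(0)-q(t)<2=1-T(t_1)\le2m^2t$.
\end{proof}

\begin{lemma}\textbf{(Peak Cube)}
\label{lem:cube}
For every $p\in\cP$ there is a cube of side $\ell$, contained in $\Omega$, on which $|p|\ge\frac12\|p\|_\Omega$.
\end{lemma}

\begin{proof}
Let $|p|$ attain its maximum over $\Omega$ at $\x^*$, let $K$ be a piece containing $\x^*$, and put $t=1/(4m^2)$. By convexity, the set $\x^*+t(K-\x^*)$ lies in $K$. Lemma~\ref{lem:endpoint}, applied to the segments $[\x^*,\y]$ with $\y\in K$, shows that $|p|\ge\frac12\|p\|_\Omega$ on this set. Being a translate of $tK$, the set contains a cube of side $ta=\ell$.
\end{proof}

\subsection{Sampling}
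\label{sec:sampling}

\subsubsection{Deterministic Sample Points}

\begin{theorem}\textbf{(Equispaced Sampling)}
\label{thm:grid}
Every equispaced discretization with spacings at most $\ell$ satisfies \eqref{peak} with $\mu=1/M$. If the spacings equal $\ell$, then $M=\cO(N^2)$.
\end{theorem}

\begin{proof}
The cube of Lemma~\ref{lem:cube} contains a grid point. This point lies in $\Omega$, so it is a sample point. If $\Omega$ fits in a cube of side $b$ and the spacings equal $\ell$, then $M\le(1+b/\ell)^d=\cO(n^{2d})=\cO(N^2)$.
\end{proof}

The next theorem treats the arbitrary point sets of case (b). It is not needed for cases (a) and (c).

\begin{theorem}\textbf{(General Meshes)}
\label{thm:mesh}
\eqref{mesh} implies \eqref{peak} with $\mu=1/M$.
\end{theorem}

\begin{proof}
We may assume $\|p\|_\Omega=|p(\x^*)|=1$, where $\x^*$ lies in a piece $K$. Put $s=1/(8m^2)$ and choose $\y\in\X$ with $\|\y-\x^*\|_2\le s\omega$. The support function of the convex body $K-K$ in a unit direction is the width of $K$ in that direction. Hence $K-K$ contains the ball of radius $\omega$ about the origin, and $\y-\x^*=s(\bu-\bv)$ for some $\bu,\bv\in K$. The segments $[\x^*,\bu]$ and $[\y,\bv]$ meet at
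\[
\z=\frac{\x^*+s\bu}{1+s}=\frac{\y+s\bv}{1+s}\in K,
\]
which has parameter $s/(1+s)\le s$ on both. Lemma~\ref{lem:endpoint} on the first segment gives $|p(\z)|\ge\frac34$. On the second, it gives $|p-p(\y)|\le A/4$ throughout $[\y,\z]$, where $A=\max_{[\y,\bv]}|p|$.

If $A\le1$, then $|p(\y)|\ge\frac34-\frac14=\frac12$. If $A>1$, then this maximum is attained on $[\y,\z]$, because $[\z,\bv]\subset K$. In that case $|p(\y)|\ge\frac34A>\frac12$.
\end{proof}

\begin{remark}
This proof is a derivative-free counterpart of Wilhelmsen's estimate~\cite{Wilhelmsen}, and its last step resembles~\cite[Lemma 5.1]{DP}. Equispaced sets of size $\cO(N^2)$ can also be made to satisfy \eqref{mesh}. Indeed, for spacing $h\le a$ and $\x$ in a piece $K$, the set $\x+\frac ha(K-\x)$ contains a sample point, at distance at most $h\operatorname{diam}(\Omega)/a$ from $\x$.
\end{remark}

\subsubsection{Randomized Sample Points}

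\begin{theorem}\textbf{(Randomized Sampling)}
\label{thm:random}
A sample of $M$ independent uniform points of $\Omega$ satisfies \eqref{peak} with $\mu=1/(2V)$, except with probability at most $Ve^{-M/(7V)}$. In case (c) of Theorem~\ref{thm:main}, this probability is at most $M_0^{-\tilde c}$.
\end{theorem}

\begin{proof}
Divide $\R^d$ into the cubes of the lattice $\frac\ell2\Z^d$, and call those contained in $\Omega$ \emph{cells}. Each cell has probability $1/V$, so there are at most $V$ cells. The cube of Lemma~\ref{lem:cube} always contains a cell. It therefore suffices that every cell receives at least $\mu M$ points.

The number $Z$ of points in a given cell is binomial, and
\[
\mathbb P(Z\le\mu M)\le2^{\mu M}\,\mathbb E\,2^{-Z}=2^{\mu M}(1-\mu)^M\le(2/e)^{\mu M}\le e^{-M/(7V)},
\]
since $1-\log2>2/7$. Summing over the cells proves the first claim. In case (c), we have $Ve^{-M/(7V)}\le M_0^{1-2\tilde c}\le M_0^{-\tilde c}$.
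\end{proof}

\subsection{Convergence of Multivariate Vandermonde with Arnoldi}
\label{sec:convergence}

\subsubsection{Error Bound}

\begin{theorem}
\label{thm:error}
Suppose that \eqref{peak} holds with some $\mu>0$. Then \eqref{eq:norming} and the first inequality in \eqref{eq:error} hold, and $\frac1M\|\Q\Q^*\|_\infty\le2/\sqrt\mu$.
\end{theorem}

\begin{proof}
The set in \eqref{peak} is non-empty, which is \eqref{eq:norming}. With $g=f-p^*$ we have $f-\cL(f)=g-\cL(g)$, and so
\[
\|f-\cL(f)\|_\Omega\le\|g\|_\Omega+2\|\cL(g)\|_{\X}\le\Big(1+\frac2M\|\Q\Q^*\|_\infty\Big)\|g\|_\Omega.
\]
Now let $\bv\in\R^M$ with $\|\bv\|_\infty\le1$, and let $p\in\cP$ have sample values $\frac1M\Q\Q^*\bv$. An orthogonal projector does not increase the Euclidean norm, so
\[
\mu M\cdot\tfrac14\|p\|_\Omega^2\le\sum_{i=1}^Mp(\x_i)^2\le\|\bv\|_2^2\le M.
\]
Thus $\|\frac1M\Q\Q^*\bv\|_\infty\le\|p\|_\Omega\le2/\sqrt\mu$.
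\end{proof}

\subsubsection{Convergence Rate}

It remains to bound the best approximation error, which does not involve the sample points.

\begin{theorem}\textbf{(Jackson Estimate)}
\label{thm:jackson}
If $f\in\mathcal C^k(\Omega)$, then $\|f-p^*\|_\Omega=\cO(n^{-k})$.
\end{theorem}

\begin{proof}
After a dilation, $\Omega\subset[-1,1]^d$. Extend $f$ to a $\mathcal C^k$ function on $\R^d$ and put $F(\theta)=f(\cos\theta_1,\dots,\cos\theta_d)$. Fix a smooth real radial function $\chi$ that equals $1$ near the origin and vanishes for $\|\xi\|_1\ge1$. Write $\chi(\xi)=\int\psi(\bu)e^{-i\xi\cdot\bu}\,d\bu$. Then $\psi$ is a real radial Schwartz function with integral $1$, and its moments of positive order vanish. Set
\[
F_n(\theta)=\int_{\R^d}F(\theta-\bu/n)\,\psi(\bu)\,d\bu.
\]
This function is even in each variable, and its Fourier coefficients are $\chi(\alpha/n)\widehat F(\alpha)$. It is therefore a linear combination of the products $\prod_r\cos\alpha_r\theta_r$ with $\|\alpha\|_1\le n$. Hence $F_n(\theta)=p(\cos\theta_1,\dots,\cos\theta_d)$ for some $p\in\cP^T_{d,n}\subset\cP$.

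By Taylor's theorem, $F(\theta-\bu/n)-F(\theta)$ is a polynomial in $\bu$ without constant term, plus a remainder $\cO(n^{-k}\|\bu\|_2^k)$ that is uniform in $\theta$. The polynomial integrates to zero against $\psi$. So $\|f-p\|_\Omega\le\sup|F-F_n|=\cO(n^{-k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:grid}, \ref{thm:mesh} and~\ref{thm:random} give \eqref{peak} with $1/\mu=\cO(N^2)$ in cases (a), (b) and (c), respectively, the last with the stated probability. Theorem~\ref{thm:error} then gives \eqref{eq:norming} and \eqref{eq:error}. Since $N$ is of order $n^d$, Theorem~\ref{thm:jackson} turns \eqref{eq:error} into \eqref{eq:rate}.
\end{proof}

\begin{remark}\textbf{(The Smoothness Class)}
\label{rem:smooth}
The Jackson theorem used in~\cite[Thm 4.6]{ZN} also takes $f$ to be defined on all of $\R^d$. One might instead ask only that the derivatives of order at most $k$ extend continuously from the interior of $\Omega$ to $\Omega$. For one convex body this gives the same class, by Whitney's theorem~\cite{Whitney}. For unions, \eqref{eq:rate} would be false under that reading.

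To see this, let $\Omega$ be the union of the unit discs centred at $(0,\pm1)$. Let $f(x,y)=x^{k+1}$ on the upper disc and $f=0$ on the lower. Put $\xi=(16n)^{-1/2}$, $J=\xi^{k+1}$, $q(y)=p^*(\xi,y)$ and $A=\max_{[-1,1]}|q|$. The segment $\{\xi\}\times[-1,1]$ leaves $\Omega$ only on a gap $|y|<\delta$ with $\delta\le\xi^2$. By Bernstein's inequality $|q'(y)|\le nA/\sqrt{1-y^2}$~\cite[Ch.~4]{DL}, $q$ varies by at most $A/4$ on the gap. If $\|f-p^*\|_\Omega\le J/4$, then $A\le5J/4+A/4$, and so $J/2\le q(\delta)-q(-\delta)\le A/4\le5J/12$, a contradiction. Thus even the best error exceeds $\frac14(16n)^{-(k+1)/2}$, which is not $\cO(n^{2-k})$ for $k\ge6$.
\end{remark}

\subsection{Related Work on Sample Complexity}

For equispaced points, the shortest earlier proof that we know is the one in~\cite{CL,ZN}. It starts from the Markov inequality on an interval, whose usual proof needs the inequalities of Bernstein and Schur. It lifts this to a gradient bound on convex bodies by means of supporting hyperplanes~\cite{Wilhelmsen}, and then applies the mean value theorem. One must also check that the grid points lying in the body come close to all of its boundary points, and then pass to unions. Here Lemmas~\ref{lem:endpoint} and~\ref{lem:cube} replace this whole chain, including the inequalities that it quotes.

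For random points, \eqref{eq:norming} is obtained in~\cite{ZN} by combining the gradient bound with a covering argument modelled on~\cite{XN}. The estimate $\frac1M\|\Q\Q^*\|_\infty\le\sqrt M$ used in~\cite{ZN} then yields only the factor $\cO(N\sqrt{\log N})$. The factor $\cO(N)$ stated in~\cite[Remark 4.6]{ZN} can be recovered from known results, namely the Nikolskii inequality for convex bodies~\cite[Thm 4.6]{DP} together with a matrix Chernoff bound as in~\cite{CDL,XN}. In our proof, the single binomial estimate of Theorem~\ref{thm:random} gives both \eqref{eq:norming} and the factor $\cO(N)$.

\section{Conclusions and Future Works}

On a finite union of convex bodies, the sample complexity and near-optimality of least-squares approximation in the total and maximum degree spaces come from one fact: each polynomial keeps half of its maximum modulus on a cube in the domain with side of order $n^{-2}$. The argument uses the convexity of the pieces, so it does not address the extension to other Markov domains suggested in~\cite[Remark 4.7]{ZN}. We have also not considered rounding errors or the weighted algorithm of~\cite[Sec.~5]{ZN}. It would be interesting to know whether weighted sampling admits a similar counting proof.

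\end{document}
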